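# No-Regret Aging Between LRU and LFU with Optimal Exponent 5/6

Claude

*Autonomous unpublished manuscript*

## Abstract

LRU and LFU are the two ends of a continuum of eviction rules: keep a request counter for every file, multiply all counters by $\beta$ every $B$ requests, and evict the cached file with the smallest counter. The case $B=1$ is the classical LRFU spectrum. Ben Mazziane and Zou match the better of the two ends with $O(\sqrt T)$ regret over $T$ requests. We ask what it costs to match the best rule in the whole continuum. We first show that, for every fixed cache size $C\ge3$, every online policy has regret at least $T^{5/6-o(1)}$, and at least $T^{3/4-o(1)}$ against LRFU alone. We then give a policy whose regret and switching cost are $O(T^{5/6}\log T)$ on every trace, for every cache and catalog size. The minimax exponent is therefore $5/6$. Both bounds are governed by multiple roots of integer polynomials.

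**Keywords:** Caching, LRFU, Experts problem, Polynomials with restricted coefficients

## 1 Introduction

An eviction rule must decide how quickly to forget. LRU ranks files by their last request only, while LFU gives all past requests the same weight. A common compromise is to *age* the counters of LFU. LRFU [13] discounts them at every request and recovers LRU and LFU at the two ends of its parameter range. Other designs halve them periodically [11, 17]. The right amount of aging depends on the workload.

Online learning offers a way to avoid choosing in advance. LeCaR [18] randomizes between the LRU and LFU victims. Ben Mazziane and Zou [4] proved that it has linear regret against the better of these two rules. They also showed that H-MC, which runs Hedge on two virtual caches with a maximal coupling, has $O(\sqrt T)$ regret and switching cost. Such constructions extend to any finite list of policies [5, 9]. A guarantee against LRU and LFU, however, does not give one against the rules between them.

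The obvious next step is to run H-MC on a fine grid of decay factors. But the miss count is a discontinuous function of the decay factor, and its breakpoints depend on the trace and can be exponentially close. For one-parameter families of algorithms, this phenomenon can force linear regret [12]. The usual positive results therefore assume smoothed or dispersed inputs [2, 8]. Exponential discounting has logarithmic VC dimension [7], but that does not control adversarial sequences. To our knowledge, no sublinear worst-case bound was known even for LRFU. This leaves two questions:

1. *Can the $\sqrt T$ guarantee for LRU and LFU be extended to the rules between them?*
2. *If not, is sublinear regret still possible, and at what rate?*

### Contributions

We answer both questions, and determine the optimal exponent of $T$.

**Aging costs more than $\sqrt T$.** Theorem 3.1 gives a lower bound of $T^{5/6-o(1)}$, and Theorem 3.2 gives $T^{3/4-o(1)}$ for LRFU alone. The traces use only $C+1$ files, and the bounds hold even for policies that prefetch freely. The adversary runs a noisy binary search on $\beta$, as in the lower bound of [3]. The difficulty is that a request which exploits a near-tie between two counters also destroys the tie. We restore the tie with short request patterns whose polynomial has a multiple root very close to $\beta$. This allows about $T^{2/3}$ search steps, each worth about $T^{1/6}$ misses.

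**Caching with advised experts.** Theorem 4.1 shows that any aging rule can be simulated exactly and online from $O(T^{2/3}\log^2T)$ bits of advice. We make each advice string an expert, in the spirit of [3], and mix the experts as H-MC does. The resulting policy, A-MC, has regret and switching cost $O(T^{5/6}\log T)$ (Corollary 4.1). It uses exponentially many experts, so it settles the achievable rate but is not efficient.

**Outline.** Section 2 defines the benchmark. Section 3 proves the lower bounds, Section 4 presents A-MC, and Section 5 concludes. The appendices contain the facts about polynomials that the proofs use.

## 2 Problem Formulation

We use the model of [4]. A cache holds $C$ files from a catalog of more than $C$ files, and receives requests $\mathbf f=(f_1,\dots,f_T)$. A policy $\mathcal A$ knows $T$. It chooses the cache content $S_t$ from $f_1,\dots,f_{t-1}$ and its own random bits. Its miss count $M_T^{\mathcal A}$ is the number of $t$ with $f_t\notin S_t$.

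**Aging rules.** Fix a decay factor $\beta\in(0,1]$ and an integer period $B\ge1$. Group the requests into *ticks* of $B$ requests, so that request $t$ lies in tick $\tau(t)=\lceil t/B\rceil$. Let
$$s_{i,t}(x)=\sum_{u\le t:\ f_u=i}x^{\tau(t)-\tau(u)} .$$
The score of file $i$ after request $t$ is $s_{i,t}(\beta)$. Scores are kept after eviction. On a miss, the rule $(\beta,B)$ admits the requested file and evicts the cached file of lowest score. Ties are broken by recency and then by a fixed order. All rules start from the same cache.

The rules with $B=1$ form LRFU. Those with $B=1$ and $\beta\le1/2$ are LRU, and those with $\beta=1$ are LFU. Periods above $T$ add nothing new.

**Regret.** Let $M_T^{\beta,B}$ be the miss count of the rule $(\beta,B)$. Define
$$\mathcal R_T^{\mathcal A}(B)=\sup_{\mathbf f}\Big(\mathbb E[M_T^{\mathcal A}]-\min_\beta M_T^{\beta,B}\Big),\qquad \mathcal R_T^{\mathcal A}=\max_B\mathcal R_T^{\mathcal A}(B).$$

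**Polynomials.** We write $\|P\|$ for the sum of the absolute values of the coefficients of $P$, and $P^{[j]}=P^{(j)}/j!$. A polynomial is *ternary* if its coefficients lie in $\{-1,0,1\}$. The set $\mathcal P_n$ consists of the integer polynomials with degree at most $n$ and $\|P\|\le n$. It has $2^{O(n)}$ elements. The symbol $\log$ denotes the binary logarithm.

## 3 Aging costs more than √T

**Theorem 3.1.** *Fix $C\ge3$ and $\zeta>0$. There is $B_0$ such that, for each fixed $B\ge B_0$ and all large $T$, every policy has $\mathcal R_T^{\mathcal A}(B)\ge T^{5/6-\zeta}$.*

The proof uses two claims, established in Appendices B and C. Let $N=\lceil T^{\zeta'}\rceil$, where $\zeta'>0$ is a small absolute multiple of $\zeta$. In $N^{O(1)}$ the exponent is always an absolute constant. We take $T$ large in terms of $C$, $\zeta$ and $B$, so factors depending on these parameters, as well as $\log T$, are absorbed by a factor $N$.

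**Claim 3.1.** *For every integer $K\ge1$ there is $H$ such that the following holds for all large $N$. There are monic ternary polynomials $g$ and $G$, of degree at most $HN^2$, in which every exponent is a multiple of $N$, with $\|g\|\le H$. There is also a number $\alpha\in(1-N^{-K},1)$ that is a simple root of $g$ and a root of $G$ of multiplicity at least two.*

Put $\ell=2\lceil(C+1)^2\ln T\rceil$, and choose $K=K(C,\zeta)$ so that $1-\alpha\le2^{-\ell-4}$. In particular $\alpha^T\ge3/4$. By Liouville's inequality (A1), both $1-\alpha$ and $|g'(\alpha)|$ are at least $2^{-N^{O(1)}}$.

**Claim 3.2.** *There is an absolute constant $c$ with the following property. Let $N^c\le k\le T/N^c$ and $|y_0|,|y_1|\le2^{-N^c}$. Then some ternary polynomial $F$ of degree less than $kN^c$ satisfies $|F(\alpha)-y_0|\le2^{-k}$ and $|F'(\alpha)-y_1|\le2^{-k}$.*

*Proof of Theorem 3.1.* Take $B_0=H^3$. We construct a random trace, independent of the policy. It uses three files $a,b,z$ and $C-2$ *anchors*, one of which is called the *filler*. It consists of a warm-up, a main part, and padding by the filler up to length $T$. We only consider rules with $\beta\in[\alpha,1]$. For these, the score of a file lies between $3/4$ of its request count and its request count.

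**Writing polynomials.** After $\tau$ complete ticks, let $D(x)=x^{-\tau}(s_a(x)-s_b(x))$. Its sign at $\beta$ tells which of $a$ and $b$ has the higher score.

To *write* an integer polynomial $F$ with coefficients in $[-B,B]$, use one tick per coefficient, from the highest power down. For a coefficient $e$, request $a$ exactly $e$ times if $e>0$, request $b$ exactly $-e$ times if $e<0$, and complete the tick with the filler. If this ends at tick $\tau$, it adds $x^{-\tau}F(x)$ to $D$.

At all times, for $0\le y\le1-\alpha$, Taylor's formula gives
$$D(\alpha+y)=d_0+d_1y+d_2y^2+O(T^4y^3),\qquad |d_2|=O(T^3).\tag{1}$$
Writing a multiple of $(x-\alpha)^j$ leaves $d_0,\dots,d_{j-1}$ unchanged.

**Warm-up.** Let $n_1$ bound the length of the main part. Request each anchor $2(2\|G\|+1)n_1$ times and complete the tick with the filler. Then write $G$ a total of $2n_1$ times. This takes $n_1N^{O(1)}$ requests and leaves $d_0=d_1=0$.

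Since $G$ has a positive root, it has coefficients of both signs. So $a$ and $b$ each receive between $2n_1$ and $2n_1\|G\|$ requests. From now on, therefore, every anchor outscores $a$ and $b$, and both of these outscore $z$.

Each rule misses at most $C$ times during the warm-up. It ends in the *base state*, in which it holds the anchors, $a$ and $b$. Writing causes no misses in this state.

**Tests.** Let $\Gamma=g^3$. A *test* uses one request per tick, placed first in the tick and followed by the filler.

- Draw these requests uniformly from the $C+1$ files until the last two draws are $a,b$. If this has not happened after $\ell$ draws, stop drawing and append $a,b$.
- Pad with the filler to $N$ ticks. These ticks have written a ternary polynomial $V$ of degree less than $N$, where requests to other files count as $0$.
- Write the remaining coefficients of $V\Gamma$.

The last step is possible because $\Gamma$ is a monic polynomial in $x^N$. The top $N$ coefficients of $V\Gamma$ are thus those of $V$, and all its coefficients are at most $H^3$ in absolute value. A test has length $N^{O(1)}$ and returns every rule to the base state.

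We will use decay factors $\beta\in[\alpha+\varepsilon,\alpha+2\varepsilon]$, with $\varepsilon$ fixed below. Suppose that $0<|D(\beta)|\le\varepsilon$ at the start of a test. We show that the misses of the rule during the test depend only on the draws and on the sign of $D(\beta)$.

The rule never evicts an anchor, and on a miss it evicts $z$ whenever $z$ is cached. Otherwise it compares $a$ with $b$, according to the sign of $D(\beta)+\beta^{-\tau}V_0(\beta)$. Here $V_0$ is the ternary polynomial written so far in the test, and has degree at most $\ell+1$. The Taylor coefficients of $V_0$ at $1$ are integers whose absolute values sum to at most $2^{\ell+2}$, while $1-\beta\le2^{-\ell-4}$. If $V_0\ne0$, its first nonzero Taylor term therefore determines its sign, independently of $\beta$, and
$$|V_0(\beta)|\ge\tfrac12(1-\beta)^{\ell+1}\ge2^{-N^{O(1)}}>\varepsilon .$$
If $V_0=0$, the sign of $D(\beta)$ decides. This proves the assertion.

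**Miss counts in a test.** Let $X^+$ and $X^-$ be the miss counts for the two signs. Let $\mu$ be the expected number of draws divided by $C+1$. Any policy misses a draw with conditional probability at least $1/(C+1)$, so it misses at least $\mu$ times per test in expectation. For an aging rule this probability is exactly $1/(C+1)$. The appended requests $a,b$ are needed with probability at most $1/T$. Hence $\mathbb E X^\pm\le\mu+2/T$.

The draws $(a,b)$ give $X^+=X^-=0$, while the draws $(z,a,z,a,b)$ give $X^+=2$ and $X^-=4$. So $X^+-X^-$ takes two different values, each with probability at least $(C+1)^{-5}$. By symmetrization and Khintchine's inequality, a sum of $n$ independent copies has expected absolute value $\Omega_C(\sqrt n)$. Over $n$ independent tests, therefore,
$$\mathbb E\min\Big\{\sum X^+,\sum X^-\Big\}\le n\mu+2n/T-\Omega_C(\sqrt n).\tag{2}$$

**Phases.** The main part has $W$ phases. A phase has $m$ stages, and a stage has $n$ tests. Put $\varepsilon=2^{-WmN^{c_1}}$, where $c_1$ is a large absolute integer.

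We maintain an interval $I\subset[\varepsilon,2\varepsilon]$ of values of $y=\beta-\alpha$, initially all of it. At the start of each phase we will have $|I|\ge\varepsilon^{3/2}$ and $|d_0|,|d_1|\le\varepsilon^{1/4}$.

Let $\theta$ be the midpoint of $I$, and let $\sigma=T^6\varepsilon^2/|I|\le T^6\varepsilon^{1/2}$. The phase starts by writing a polynomial that achieves
$$|d_0+\sigma\theta|\le\varepsilon^3,\qquad|d_1-\sigma|\le\varepsilon^3 .$$
The required values of $F(\alpha)$ and $F'(\alpha)$ are $O(T\varepsilon^{1/4})$. Claim 3.2 with $k=4\log(1/\varepsilon)$ therefore supplies such a polynomial, of length $WmN^{O(1)}$.

Everything else written in the phase is a multiple of $(x-\alpha)^2$. So $|d_0|,|d_1|\le\varepsilon^{1/4}$ at the end of the phase. Moreover, by (1), at the start of each test and for all $y\in I$,
$$\frac{D(\alpha+y)}{y^2}=\Psi(y)+d_2+O(T^4\varepsilon),\qquad\text{where }\Psi(y)=\frac{\sigma(y-\theta)}{y^2}.\tag{3}$$
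Direct estimates on $I$ give
$$\Psi(I)\supset[-T^6/8,\,T^6/8],\qquad|\Psi|\le T^6,\qquad|\Psi'|\le2T^6/|I| .\tag{4}$$
In particular $|D(\alpha+y)|\le\varepsilon$, as the tests require.

**Stages.** The stages run a binary search on the value of $\Psi(y)$. Put $r_i=8^{-i}g'(\alpha)^22^{-N^c}$, so that $2^{-mN^{O(1)}}\le r_i\le1$ for $1\le i\le m$. The two *sides* of stage $i$ are the intervals
$$J^\pm=\{\psi:\ r_i/8\le\pm(\psi+d_2)\le r_i\}.$$
Tests write multiples of $(x-\alpha)^3$, so they do not change $d_2$. By (3), every $y\in I$ with $\Psi(y)\in J^\pm$ gives $D(\alpha+y)$ the sign $\pm$ at the start of each test of the stage. The corresponding rule thus misses $\sum X^\pm$ times in the stage.

After the $n$ tests, *select* the side $J^\pm$ with the smaller total. Then write $g^2F$, where $F$ is ternary. Its coefficients are at most $H^2\le B$ in absolute value, and it adds $\alpha^{-\tau}g'(\alpha)^2F(\alpha)$ to $d_2$. By Claim 3.2 with $k=\lceil N^c\rceil+3m+4$, we can make this change equal to $\mp r_i/2$, up to an error of $r_i/8$, using $mN^{O(1)}$ requests. Both sides of the next stage then lie inside the selected side.

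At the end of the phase, replace $I$ by a subinterval that $\Psi$ maps onto the last selected side. By (4), such a subinterval exists and has length at least $2^{-mN^{O(1)}}|I|$. This exponent does not depend on $c_1$. So, for $c_1$ large, $|I|\ge\varepsilon^{3/2}$ holds through all $W$ phases.

**Regret.** Take $y$ in the final interval. The rule with $\beta=\alpha+y$ is on the selected side of every stage. By (2), the expected regret of any policy against this rule is at least
$$\Omega_C(Wm\sqrt n)-C-2 .\tag{5}$$
The warm-up and the main part have total length at most
$$(W^2m+Wm^2+Wmn)\,N^{O(1)}.\tag{6}$$
Choose $W=m=n=\lfloor T^{1/3}N^{-c_2}\rfloor$, with $c_2$ a large absolute constant. Then (6) is at most $T$, the values of $k$ used above are admissible, and (5) is at least $T^{5/6}/N^{O(1)}$. This exceeds $T^{5/6-\zeta}$ when $\zeta'/\zeta$ is small enough. Some realization of the trace attains the expectation. ∎

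**Theorem 3.2.** *Fix $C\ge3$ and $\zeta>0$. For all large $T$, every policy has regret $\mathcal R_T^{\mathcal A}(1)\ge T^{3/4-\zeta}$ against LRFU.*

*Proof.* Repeat the construction with $B=1$, $\Gamma=G$ and $m=1$, and omit the polynomials $g^2F$. Everything written is now ternary. Tests preserve $d_0$ and $d_1$ but may change $d_2$. We therefore use the sides $J^\pm=\pm[T^5,2T^5]$. Since $|d_2|=O(T^3)$ always, (3) still gives the sign $\pm$ on $J^\pm$. Taking $W=n=\lfloor T^{1/2}N^{-c_2}\rfloor$ in (5) and (6) finishes the proof. ∎

These bounds also rule out grids. Fix any list of at most $2^{T^{2/3-3\zeta}}$ deterministic policies. Hedge is within $o(T^{5/6-\zeta})$ misses of the best of them on every trace. By Theorem 3.1, there is then a trace on which some aging rule beats the entire list by $T^{5/6-\zeta}/2$ misses.

## 4 Caching with Advised Experts

The last observation shows that the number of experts in the following theorem is essentially optimal.

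**Theorem 4.1.** *There is a set of $2^{O(T^{2/3}\log^2T)}$ deterministic online policies with the following property. For every trace and every $(\beta,B)$, one of these policies has the same cache content as the rule $(\beta,B)$ at every step. The implied constant is absolute.*

*Proof.* We describe an encoder, which knows $(\beta,B)$, and a decoder, which sees the requests online and reads the encoder's messages. The messages are self-delimiting, and the first one is $B$. It suffices to show that $O(T^{2/3}\log^2T)$ bits in total tell the decoder, in time for each eviction, the signs of all score differences at $\beta$. Each bit string of that length then defines a policy, which falls back on LRU if decoding fails. We may assume that $T$ is large.

**Candidates.** Let $m=\lceil T^{1/3}\rceil$ and $L=m^2$. Divide the trace into *windows* of $L$ requests, and each window into *blocks* of $m$ requests.

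Consider a block or window of length $n\in\{m,L\}$ that starts after request $t_0$. Its *bases* are the polynomials $A=x^e(s_{i,t_0}-s_{i',t_0})$, for files $i,i'$ and $0\le e\le n$. Its *candidates* are the polynomials $A+\delta$, where $A$ is a base and $\delta\in\mathcal P_n$. The following facts are immediate.

- There are $T^{O(1)}$ distinct bases, and the decoder knows them at time $t_0$.
- Every score difference during the block or window is a candidate.
- Every candidate of a block is a candidate of its window.
- All candidates lie in $\mathcal P_{2T}$.

So it is enough to convey, at the start of each block, the signs of its candidates at $\beta$.

**The decoder's disc.** The decoder keeps a dyadic interval containing $\beta$, which only shrinks. Let $w$ be its length, and call $\log(1/w)$ its *depth*. Let $U$ be the closed complex disc with this interval as a diameter, and write $|P|_U=\max_U|P|$.

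A candidate is *active* if it has a zero in $U$. The decoder already knows the sign of every inactive candidate. For $P\in\mathcal P_{2T}$ and $|x-\beta|\le1/T$, we have $|P(x)|\le15T$ and $|P'(x)|\le30T^2$. Hence, once $w\le1/T$, every active candidate satisfies
$$|P|_U\le30T^2w.\tag{7}$$

We use three simple kinds of messages.

- *Signs.* The signs at $\beta$ of $T^{O(1)}$ known polynomials in $\mathcal P_{2T}$ cost $O(\log T)$ bits, because their roots cut the line into $T^{O(1)}$ pieces.
- *Locating.* If the decoder knows a complex number within $R2^{-s}$ of $\beta$, where $R\ge1$ and $s\le T^2$, then $O(\log(RT))$ bits bring it to depth $s$.
- *Finishing.* At depth $T^2$, the root separation bound (A2) shows that $U$ contains at most one root of the nonzero members of $\mathcal P_{2T}$. Two more bits then determine all signs forever.

Whenever a step below calls for depth $T^2$ or more, we go to depth $T^2$ and finish.

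**The generic case.** Let $c$ be a large absolute constant. Suppose that $|\delta(\beta)|\ge T^{-cL}$ for all nonzero $\delta\in\mathcal P_{2m}$. Send $O(L\log T)$ binary digits of $\beta$, so that $60T^2w<T^{-cL}$. Two block candidates with the same base differ by an element of $\mathcal P_{2m}$. By (7), at most one of them is active. Each of the at most $m^2$ blocks thus costs $O(\log T)$ bits, and we are done.

**Levels.** Otherwise, some nonzero $\delta_0\in\mathcal P_{2m}$ has $|\delta_0(\beta)|<T^{-cL}$. Let $\alpha$ be its complex root nearest to $\beta$, and send $\alpha$ with $O(m)$ bits. If $|\beta-\alpha|\le2^{-T^2}$, locate $\beta$ and finish. If not, send the power of two $\varepsilon$ with $\varepsilon/2<|\beta-\alpha|\le\varepsilon$. Put
$$\Lambda=T^{10m},\qquad\Omega=\{x\in\mathbb C:|x-\beta|\le\varepsilon/4\}.$$

**Claim 4.1.** *We have $\varepsilon\le\Lambda^{-20}$. Moreover, let $x\in\Omega$ and $0\le j\le2m$, and let $\delta\in\mathcal P_{2L}$ be nonzero, with multiplicity $\nu\ge0$ at $\alpha$.*

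*(a) If $\nu\ge j$, then $|\delta(x)|\le\Lambda\varepsilon^j$.*

*(b) If $\nu=j$, then $|\delta(x)|\ge\varepsilon^{j+1/4}$.*

*(c) If $\nu=j\ge1$ and $\delta\in\mathcal P_{2m}$, then $|\delta(x)|\ge\varepsilon^j/\Lambda$.*

The claim is proved in Appendix A. We now locate $\beta$ so that $w\le\varepsilon/\Lambda^4$, which costs $O(m\log T)$ bits. By (7), active candidates satisfy $|P|_U\le\varepsilon$ from here on.

A *pair* $(P,j)$ consists of a candidate $P$ and an integer $1\le j\le2m$ such that $|P(\beta)|\le\Lambda\varepsilon^j$. Its *radius* $\rho$ is defined by
$$\max_{|x-\beta|\le\rho}|P(x)|=10\Lambda\varepsilon^j,$$
with $\rho=\infty$ if $P$ is constant. The pair is *settled* if $w\le\rho/\Lambda^3$. It is *open* if $P$ is active and $|P|_U\ge\varepsilon^j/(2\Lambda)$.

A settled pair stays settled. It is also not open: by the Schwarz lemma, $P$ varies on $U$ by at most $22\Lambda\varepsilon^jw/\rho<\varepsilon^j/(2\Lambda)$.

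**Blocks without open pairs are cheap.** For a base $A$ of the block, let $\mathcal C(A,0)$ be the set of its active candidates. For $1\le j\le2m$, let $\mathcal C(A,j)$ consist of those with $|P|_U<\varepsilon^j/(2\Lambda)$.

The difference of two members of $\mathcal C(A,j)$ is either zero or has multiplicity greater than $j$ at $\alpha$. Indeed, (b) excludes multiplicity $0$, and (c) excludes multiplicities $1,\dots,j$. So the two members coincide if $j=2m$. If $j<2m$, their values at $\beta$ differ by at most $\Lambda\varepsilon^{j+1}$, by (a).

The decoder can compute these sets. Fix a representative of each nonempty one, and send the signs of all representatives with $O(\log T)$ bits.

Now let $P$ be an active candidate, and take the largest $j$ with $P\in\mathcal C(A,j)$. If $j=2m$, then $P$ is the representative. Otherwise $|P|_U\ge\varepsilon^{j+1}/(2\Lambda)$. Since the block has no open pair, it follows that $|P(\beta)|>\Lambda\varepsilon^{j+1}$. So $P$ has the same sign at $\beta$ as the representative.

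**Zooming.** Let $(P,j)$ be an unsettled pair with radius $\rho$. Suppose that the decoder knows some $\tilde P\in\mathcal P_{2T}$ with $|\tilde P-P|\le\Lambda\varepsilon^j$ on $\Omega$. We show that $O(m\log T)$ bits settle the pair.

We have $\rho<\Lambda^3w\le\varepsilon/4$, so the disc of radius $\rho$ about $\beta$ lies in $\Omega$. Hence $|\tilde P(\beta)|\le2\Lambda\varepsilon^j$, while $|\tilde P|$ reaches $9\Lambda\varepsilon^j$ on this disc. If all roots of $\tilde P$ were farther than $2T\rho$ from $\beta$, then $|\tilde P|$ could grow on the disc by a factor of at most $(1+\frac1{2T})^{2T}<3$. So some root is within $2T\rho$ of $\beta$. Name this root, and locate $\beta$ to depth $\lceil\log(\Lambda^3/\rho)\rceil$.

**Surveying.** Zooming in every block would be too expensive, so we look ahead to the end of the window. For a base $A$ of the window and $1\le j\le2m$, let $\mathcal D(A,j)$ be the set of its active candidates with $|P|_U<\varepsilon^{j-3/4}/2$.

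By (b), the difference of two members is zero or has multiplicity at least $j$ at $\alpha$. By (a), it is at most $\Lambda\varepsilon^j$ on $\Omega$. The decoder can therefore use any fixed member of $\mathcal D(A,j)$ as $\tilde P$ for all the others.

A *survey* considers all pairs $(P,j)$ with $P\in\mathcal D(A,j)$ for some $A$, and picks one of least radius. If that pair is unsettled, the encoder names $(A,j)$ and zooms. This costs $O(m\log T)$ bits and settles all the pairs considered.

The full protocol is as follows.

> 1. At the start of each window, survey.
> 2. At the start of each block, while the block has an open pair $(P,j)$, *repair*: send $P$ with $O(m)$ bits, zoom with $\tilde P=P$, and survey again.
> 3. Send the signs for the block.

**Repairs are rare.** Consider a repair of $(P,j)$, with radius $\rho$. Let $U_*$ be the disc at the start of the most recent survey, and let $w_*=2^{-s_*}$ be its diameter. The polynomial $P$ is a candidate of the window, with some base $A$, and it has a zero in $U\subset U_*$. That survey did not settle the pair, so $P$ was not in $\mathcal D(A,j)$. Hence $|P|_{U_*}\ge\varepsilon^{j-3/4}/2\ge\varepsilon^{j-1/2}$.

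Let $\lambda=\log(1/\varepsilon)$ and $\phi(r)=\log\max_{|x-\beta|\le r}|P(x)|$. Then
$$\phi(\rho)\le-(j-\tfrac14)\lambda,\qquad\phi(w_*)\ge-(j-\tfrac12)\lambda,\qquad\phi(1/T)\le\log(15T)\le\lambda .$$
In particular $\rho<w_*<1/T$. By Hadamard's three-circles theorem, $\phi$ is a convex function of $\log r$. Comparing its slopes on the two intervals gives
$$\log\frac{w_*}{\rho}\ \ge\ \frac{\phi(w_*)-\phi(\rho)}{\phi(1/T)-\phi(w_*)}\,\log\frac1{Tw_*}\ \ge\ \frac{\lambda/4}{(2m+1)\lambda}\cdot\frac{s_*}2\ \ge\ \frac{s_*}{24m}.$$
The next survey therefore starts at depth at least $(1+\frac1{24m})s_*$. Depths stay between $1$ and $T^2$, so there are $O(m\log T)$ repairs in the whole trace.

**Total length.** There are at most $m$ windows and $O(m\log T)$ repairs, each costing $O(m\log T)$ bits. There are at most $m^2$ blocks, each costing $O(\log T)$ further bits. The total is $O(m^2\log^2T)$. ∎

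The policy A-MC runs Hedge on the experts of Theorem 4.1 and stores the cache content of the selected expert. Consecutive selections are maximally coupled, as in [4, 9]. Its switching cost is the expected number of changes of expert.

**Corollary 4.1.** *A-MC has regret and switching cost $O(T^{5/6}\log T)$, uniformly in the cache and catalog sizes. For every fixed $C\ge3$,*
$$\inf_{\mathcal A}\mathcal R_T^{\mathcal A}=T^{5/6+o(1)}.$$

*Proof.* With $n$ experts and learning rate $\eta=\sqrt{8\ln n/T}$, Hedge has regret at most $\sqrt{T\ln n/2}$ [6, Thm. 2.2]. The coupling preserves its selection probabilities. In one step, each probability is multiplied by at least $e^{-\eta}$. Consecutive distributions are thus within total variation distance $\eta$, and the switching cost is at most $\eta T$. Substituting $\ln n=O(T^{2/3}\log^2T)$ proves the first statement. The second follows from it and Theorem 3.1. ∎

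A version of LFU that resets counters on eviction can be added as one more expert, without changing these bounds.

## 5 Conclusion

Matching the better of LRU and LFU costs $O(\sqrt T)$ misses, while matching the best aging rule between them costs $T^{5/6+o(1)}$. The exponent $5/6$ is tight for the whole family when $C\ge3$. For LRFU alone, our bounds place it between $3/4$ and $5/6$ and do not determine it. The gap arises because our tests need a triple root near $1$, and with ternary coefficients we can only construct double roots. It also remains open whether a polynomial-time policy can attain the optimal rate.

## Appendix A: Integer polynomials

The Mahler measure $\mathsf M$ is multiplicative. For a nonzero integer polynomial, $1\le\mathsf M(P)\le\|P\|\le2^{\deg P}\mathsf M(P)$. We write $\mathsf M(\alpha)$ for the measure of the minimal polynomial of $\alpha$ over $\mathbb Z$. We use three standard results.

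- **(A1) Liouville's inequality.** If $\alpha$ has degree $d$, and $P\in\mathbb Z[x]$ satisfies $P(\alpha)\ne0$, then $|P(\alpha)|\ge\|P\|^{-d}\,\mathsf M(\alpha)^{-\deg P}$.
- **(A2) Root separation [14].** Distinct roots of a nonzero integer polynomial of degree at most $n$ and norm at most $n^2$ are at distance at least $2^{-O(n\log n)}$. We apply this to products of two members of $\mathcal P_{2T}$.
- **(A3) A weak form of Dobrowolski's theorem [10].** A nonzero algebraic integer of degree $d$ that is not a root of unity has $\log\mathsf M(\alpha)\ge c'/d$, for an absolute constant $c'>0$.

*Proof of Claim 4.1.* Let $d$ be the degree of $\alpha$, and $j_0$ its multiplicity in $\delta_0$. If a nonzero $\delta\in\mathcal P_{2m}$ has multiplicity $j\ge1$ at $\alpha$, then $jd\le2m$ and $\mathsf M(\alpha)^j\le2m$. Since $\|\delta^{[j]}\|\le(2m)^{j+1}$, (A1) gives
$$|\delta^{[j]}(\alpha)|\ge(2m)^{-6m}.\tag{8}$$

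Every other root $z$ of $\delta_0$ satisfies $|\alpha-z|\le2|\beta-z|$. Factoring $\delta_0$ therefore gives
$$T^{-cL}>|\delta_0(\beta)|\ge(\varepsilon/2)^{j_0}\,2^{-2m}\,|\delta_0^{[j_0]}(\alpha)| .$$
By (8), $\varepsilon\le T^{-cL/(2j_0)}$. As $j_0\le2m$, this is at most $\Lambda^{-20}$ when $c$ is large.

Now let $\delta\in\mathcal P_{2L}$ have multiplicity $j\le2m$ at $\alpha$. We have $d\le2m/j_0$ and $\mathsf M(\alpha)\le(2m)^{1/j_0}$. So, by (A1) and for $c$ large,
$$|\delta^{[j]}(\alpha)|\ge(2L)^{-(2m+1)d}\,\mathsf M(\alpha)^{-2L}\ge T^{-O(L/j_0)}\ge\varepsilon^{1/8}.\tag{9}$$

Finally, expand any $\delta\in\mathcal P_{2L}$ about $\alpha$. On $\Omega$ we have $\varepsilon/4\le|x-\alpha|\le2\varepsilon$. Also $|\delta^{[i]}(\alpha)|\le T^{i+1}$ for all $i$, since $|\alpha|\le1+1/T$. For $j\le2m+1$, the terms of order at least $j$ thus sum to at most $2T(2T\varepsilon)^j\le\Lambda\varepsilon^j$ in absolute value. This proves (a). If the multiplicity is exactly $j\le2m$, then
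$$|\delta(x)|\ge(\varepsilon/4)^j|\delta^{[j]}(\alpha)|-\Lambda\varepsilon^{j+1}.$$
Now (9) gives (b), and (8) gives (c). ∎

## Appendix B: Double roots close to 1

Ternary polynomials with a root close to $1$ are studied in [1], and those with repeated noncyclotomic factors in [15]. We need both properties at once. The identity below is the Weyl character formula for the square of a half-spin character of an even orthogonal group. We verify it directly.

*Proof of Claim 3.1.* Put $k=2K$, $r=2^{k-1}$ and $n=2r$. All implied constants in this proof depend only on $K$.

**A ternary multiple of a square.** Let $t_i=z_i+z_i^{-1}$ for $1\le i\le n$, and let $\mathsf V=\prod_{i<j}(t_j-t_i)$. Define
$$g_0=\tfrac12\Big(\prod_i(1+z_i)-\prod_i(1-z_i)\Big),\qquad G_0=\frac{\mathsf V\,g_0^2}{z_1\cdots z_n}.$$
The polynomial $g_0$ is a sum of $2^{n-1}$ distinct monomials. Since $n$ is even,
$$4G_0=\mathsf V\prod_i(t_i+2)+\mathsf V\prod_i(t_i-2)-2\,\mathsf V\prod_i(z_i-z_i^{-1}).$$

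Let $c_0(z)=1$, and $c_j(z)=z^j+z^{-j}$ for $j\ge1$. Then $c_j$ is a monic polynomial of degree $j$ in $z+z^{-1}$. For $0\le j\le n$, let $A_j$ be the determinant with entries $c_p(z_i)$, where $p$ runs through $\{0,\dots,n\}\setminus\{j\}$. Expanding the Vandermonde determinant of $(\pm2,t_1,\dots,t_n)$ along its first row gives
$$\mathsf V\prod_i(t_i\mp2)=\sum_{j=0}^n(-1)^jc_j(\pm1)A_j .$$
Similarly, $\mathsf V\prod_i(z_i-z_i^{-1})$ equals the determinant $A^-$ with entries $z_i^p-z_i^{-p}$, $1\le p\le n$. Therefore
$$G_0=\tfrac12(A_0-A^-)+A_2+A_4+\dots+A_n .$$

In each of these determinants, the absolute values of the exponents of a monomial identify both the set of columns and the permutation. So each determinant is ternary, the $A_j$ have disjoint supports, and $A^-$ has the same support as $A_0$. Thus $G_0$ is a nonzero ternary Laurent polynomial with exponents in $[-n,n]^n$.

**Choice of exponents.** List each number $N+j$, for $0\le j\le k$, with multiplicity $\binom kj$. Call those with $j$ odd $a_1^0,\dots,a_r^0$, and those with $j$ even $b_1^0,\dots,b_r^0$. Let $q=2n+1$.

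Split $\{0,\dots,n-1\}$ into the numbers $e_i\equiv0,3\pmod4$ and the numbers $e_i'\equiv1,2\pmod 4$. The two classes have equal sizes and equal sums. Put $a_i=a_i^0q^{e_i}$ and $b_i=b_i^0q^{e_i'}$, and substitute
$$z_i=x^{a_i},\qquad z_{r+i}=-x^{b_i}\qquad(1\le i\le r).$$

These $n$ exponents equal $Nq^j+O(1)$ for distinct values of $j$. For large $N$, they therefore satisfy no nontrivial integer relation with coefficients in $[-2n,2n]$. So no monomials merge, and $g_0$ and $G_0$ become ternary Laurent polynomials in $x$ with exponents $O(N)$.

**The root.** By the mean value theorem for the $k$-th difference of $\ln$,
$$\omega:=\sum_i\ln a_i-\sum_i\ln b_i=(k-1)!\,\xi^{-k}>0\qquad\text{for some }\xi\in[N,N+k].$$
The largest power of $q$ occurs among the $a_i$, so $\kappa:=\sum a_i^2-\sum b_i^2$ is positive and of order $N^2$.

Put $x=e^{-2u}$. Then $g_0$ is a positive function times $\prod\tanh(b_iu)-\prod\tanh(a_iu)$. For small $Nu$, the function $\varphi(u)=\sum\ln\tanh(a_iu)-\sum\ln\tanh(b_iu)$ satisfies
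$$\varphi(u)=\omega-\tfrac13\kappa u^2+O(N^4u^4),\qquad\varphi'(u)=-\tfrac23\kappa u+O(N^4u^3).$$
So $\varphi$ has a simple zero between $\sqrt{\omega/\kappa}$ and $2\sqrt{\omega/\kappa}$, both of which are $O(N^{-K-1})$. This gives a simple root of $g_0$ in $(1-N^{-K},1)$, which is a multiple root of $G_0$.

Multiply $g_0$ and $G_0$ by signed powers of $x$ to make them monic polynomials. Then replace $x$ by $x^N$, which moves the root closer to $1$ and preserves its multiplicities. The resulting polynomials are $g$ and $G$. ∎

## Appendix C: Prescribing a value and a derivative

We show that a random ternary polynomial hits the target with positive probability. The count of exceptional frequencies adapts the Erdős–Kahane argument for Bernoulli convolutions [16].

*Proof of Claim 3.2.* Let $v_s=(\alpha^s,s\alpha^{s-1})$ and $R=4^k$. Divide the indices $0\le s<rn_0$ into $r$ segments of length $n_0$. We will choose $r=N^{O(1)}$ and $n_0=kN^{O(1)}$, and afterwards choose $c$ so that $rn_0\le kN^c\le T$. Let $\mathsf S$ denote the shift operator on sequences. Since $\alpha$ is a double root of $g^2$, we have $g^2(\mathsf S)v=0$.

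**Rigidity.** We first prove that the following holds for some $\Xi=2^{N^{c_0}}$, with $c_0$ an absolute integer.

> $(*)$ Let $\xi\in\mathbb R^2$ with $|\xi|\le2R^2$. Let $(K_s)$ be an integer sequence on one segment, with $|K_s-\xi\cdot v_s|\le1$ and $g^2(\mathsf S)K=0$. Then $|\xi|\le\Xi$.

Let $Q$ be the minimal polynomial of $\alpha$. It is monic, of degree $d\le N^{O(1)}$. Write $g=Qg_1$, so that $g_1(\alpha)\ne0$. Every monic divisor of $g^2$ in $\mathbb C[x]$ has norm at most $2^{N^{O(1)}}$.

Consider an integer sequence $Y_0,\dots,Y_{n'-1}$ with $n'\ge n_0/2$, with $Q(\mathsf S)Y=0$ and $|Y_s|\le2^{kN^{O(1)}}$. We claim that $Y=0$. Write $Q(x)/(x-\alpha)=\sum_{j<d}p_jx^j$, and put $Z_s=\sum_jp_jY_{s+j}$. These are algebraic integers satisfying $Z_{s+1}=\alpha Z_s$, and all their conjugates are at most $2^{kN^{O(1)}}$ in modulus. Use this bound at $s=n'-d$ for the embeddings that send $\alpha$ outside the unit circle, and at $s=0$ for the others. It gives
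$$|\mathrm{Norm}(Z_0)|\le2^{kN^{O(1)}}\,\mathsf M(\alpha)^{-(n'-d)} .$$
By (A3), this is less than $1$ for a suitable $n_0=kN^{O(1)}$. So $Z_0=0$. The $p_j$ form a basis of $\mathbb Q(\alpha)$ over $\mathbb Q$, so $Y_0=\dots=Y_{d-1}=0$. The recurrence then gives $Y=0$.

Apply this first to $Y=(Qg_1^2)(\mathsf S)K$, and then to $Y=g_1^2(\mathsf S)K$. Both sequences vanish. Write $\xi=(\xi_0,\xi_1)$. For $P\in\{Qg_1^2,\ g_1^2\}$ and $s$ the first index of the segment, it follows that
$$\big|\xi_0\alpha^sP(\alpha)+\xi_1\big(s\alpha^{s-1}P(\alpha)+\alpha^sP'(\alpha)\big)\big|\le\|P\| .$$
The first choice of $P$ has $P(\alpha)=0\ne P'(\alpha)$. By (A1) and $\alpha^s\ge3/4$, it gives $|\xi_1|\le2^{N^{O(1)}}$. The second has $P(\alpha)\ne0$, and then gives the same kind of bound for $\xi_0$. This proves $(*)$.

**Fourier inversion.** Choose the coefficients of $F$ independently, each as the difference of two fair bits. Let $X=(F(\alpha),F'(\alpha))$ and $y=(y_0,y_1)$. The characteristic function of $X$ is $\Phi(\xi)=\prod_s\cos^2(\pi\,\xi\cdot v_s)$, and
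$$R^2\,\mathbb E\,e^{-\pi R^2|X-y|^2}=\int_{\mathbb R^2}e^{-\pi|\xi|^2/R^2}\,\Phi(\xi)\cos(2\pi\,\xi\cdot y)\,d\xi .\tag{10}$$
If $|X-y|>2^{-k}$ always held, the left side would be at most $16^ke^{-\pi4^k}<T^{-10}$. We show that the right side is $\Omega(T^{-4})$.

Take $c>c_0$. For $|\xi|\le\Xi$, the cosine is at least $1/2$, so the integrand is nonnegative. For $|\xi|\le1/(10T^2)$, we also have $\Phi\ge1/2$. The region $|\xi|\le\Xi$ thus contributes $\Omega(T^{-4})$. The region $|\xi|>R^2$ contributes at most $R^2e^{-\pi R^2}<T^{-10}$ in absolute value.

It remains to bound the integral of $\Phi$ over $\Xi<|\xi|\le R^2$. Let $\Phi_i$ be the product over segment $i$, so that $\Phi\le\sum_i\Phi_i^{\,r}$. Fix a segment, and let $K_s$ be an integer nearest to $\xi\cdot v_s$. Call the integer vector
$$h=g^2(\mathsf S)K=g^2(\mathsf S)(K-\xi\cdot v)$$
the *signature* of $\xi$. We have $\|g^2\|\le H^2$, and $\cos^2(\pi u)\le e^{-u^2}$ for $|u|\le1/2$. Hence $\Phi_i(\xi)\le\exp(-|h|^2/H^4)$, where $|h|$ is the Euclidean norm.

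By $(*)$, the signature is nonzero throughout the region. Applying $(*)$ to the difference of two frequencies shows that each signature occurs on a set of diameter at most $\Xi$, and so of area at most $4\Xi^2$. Summing over segments and signatures bounds the integral by
$$4r\,\Xi^2\Big[\Big(\sum_{j\in\mathbb Z}e^{-rj^2/H^4}\Big)^{n_0}-1\Big].$$
For $r=N^{c_0+1}$ this is less than $T^{-10}$. So the right side of (10) is $\Omega(T^{-4})$, and the required $F$ exists. ∎
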